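\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{Lower bounds for the Picard-SHSS iteration method for nearly symmetric absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for the Picard-SHSS iteration method}
\institute{}
\maketitle

\begin{abstract}
Miao, Xiong and Wen [arXiv:1509.09102] proved that the Picard-SHSS method for the absolute value equation $Ax-|x|=b$ converges, for suitable parameters, if $A$ is positive definite and $\|A^{-1}\|_2<1$. We study the cost of dropping the second assumption for real matrices of arbitrary order. Let the symmetric part of $A$ have smallest eigenvalue $\lambda\in(0,1)$, let the skew-symmetric part have norm at most $\sigma$, and put $L=(1-\lambda)/\sigma$. For fixed $\lambda$ and small $\sigma$, for every such matrix, every shift and every constant number of inner steps, the method needs at least $L^{-O(1)}e^{\pi L/2}$ outer steps to halve the worst-case error. The logarithm of its worst-case error amplification obeys the same bound. If the equation is uniquely solvable for every $b$, its condition number is at least $\sigma^{-1}e^{\pi(1+\lambda)L/4-22}$. This follows from an inequality for principal submatrices of P-matrices which is sharp up to a constant factor. Examples show that the bounds for the method are sharp up to a power of $L$, and that the bound for the condition number is sharp up to a constant factor when $(1-\lambda)^2\le\sigma$.
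\end{abstract}

\section{Introduction}\label{intro}

This paper is concerned with the absolute value equation (AVE)
\begin{equation}\label{ave}
Ax-|x|=b,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$, $x,b\in\mathbb{R}^n$ and $|x|=(|x_1|,\dots,|x_n|)^T$. Throughout, $\|\cdot\|$ is the 2-norm and $\eta=\|A^{-1}\|$. We call (\ref{ave}) \emph{uniquely solvable} if it has exactly one solution for every $b$. This holds if and only if $A-D$ is nonsingular for every diagonal $D$ with $|D|\le I$ \cite{WL}, and in particular if $\eta<1$ \cite{MM}.

A basic method for (\ref{ave}) is the Picard iteration $Ax^{(k+1)}=|x^{(k)}|+b$; see Rohn et al.\ \cite{RHF}. Salkuyeh \cite{Sal} solved its linear systems inexactly by the HSS iteration. Miao, Xiong and Wen \cite{MXW} used instead the single-step HSS iteration of Li and Wu \cite{LW}, which needs no solve with the skew-Hermitian part. The resulting Picard-SHSS method is most attractive when that part is small. For example, for the convection-diffusion matrices tested in \cite{MXW} with a fixed convection coefficient, its norm is of the order of the mesh size. The theorem of \cite{MXW} gives global convergence when $A$ is positive definite, the shift and the numbers of inner steps are large enough, and $\eta<1$.

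How far can the condition $\eta<1$ be relaxed? For real symmetric $A$ it is necessary for unique solvability \cite{ZH}. For nonsymmetric $A$ it is not, as triangular matrices show. To make the question quantitative, write $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$. For $0<\lambda<1$ and $\sigma>0$ let
\[
\mathcal{A}(\lambda,\sigma)=\{A\mbox{ real, of any order}:\ \lambda_{\min}(H)=\lambda,\ \|S\|\le\sigma\},
\qquad L=\frac{1-\lambda}{\sigma}.
\]
The smallest eigenvalue of $H$ and the norm of $S$ are the two quantities that govern the shift in \cite{MXW}. On this class we have
\[
(\lambda^2+\sigma^2)^{-1/2}\le\eta\le1/\lambda .
\]
So the theorem of \cite{MXW} can apply only if $L<1$, and $L$ measures how far $A$ lies beyond it.

For every $L$ the class contains matrices for which the Picard-SHSS method converges globally. We show, however, that for fixed $\lambda$ and large $L$ no matrix of the class behaves well. With any shift and any constant number of inner steps, the worst-case error is amplified by a factor doubly exponential in $L$, and exponentially many steps are needed to halve it (Theorem~\ref{T1}). Part of the difficulty is independent of the method, since the equation is either not uniquely solvable or exponentially ill-conditioned (Theorem~\ref{T3}). The latter result rests on a quantitative form of the fact that a symmetric P-matrix is positive definite (Theorem~\ref{T2}). None of these bounds involves $n$ or $\|A\|$.

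The closest earlier work is that of Kahan \cite{K73,K75}. He showed that a perturbation of norm $\sigma$ moves the eigenvalues of a Hermitian matrix by at most $(\log_2n+2.038)\sigma$, and that the logarithm is needed. Davies and Simon \cite{DS} proved the related sharp bound $\|A^{-1}\|\le\cot(\pi/4n)\,\rho(A^{-1})$ for positive definite $A$, where $\rho$ is the spectral radius. These results concern eigenvalues, and they place no restriction on $L$ once $n$ is large. Condition numbers were studied by Zamani and Hlad\'{\i}k \cite{ZH} for the AVE and by Chen and Xiang \cite{CX} for P-matrix complementarity problems. They give upper bounds, and formulas for special classes of matrices. We know of no earlier lower bound on $\mathcal{A}(\lambda,\sigma)$ beyond the obvious one, $1/\sigma$.

Section~\ref{S2} recalls the Picard-SHSS method and proves the lower bounds for it. Section~\ref{S3} treats the condition number. In Section~\ref{S4} explicit examples show to what extent the bounds are sharp.

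\section{Lower bounds for the Picard-SHSS method}\label{S2}

We first fix the notation. The vector of ones is $\mathbf{1}$, inequalities between vectors are componentwise, and $t_\pm=\max\{\pm t,0\}$. For $\alpha>0$ put $M=\alpha I+H$ and $T=M^{-1}(\alpha I-S)$. We consider the method of \cite{MXW} with a constant number $l\ge1$ of inner steps.

\medskip
\noindent{\bf The Picard-SHSS iteration method}: {\it Starting from $x^{(0)}$, for $k=0,1,2,\dots$
\begin{itemize}
\item[(a).] put $x^{(k,0)}=x^{(k)}$;
\item[(b).] for $j=0,\dots,l-1$ solve $Mx^{(k,j+1)}=(\alpha I-S)x^{(k,j)}+|x^{(k)}|+b$;
\item[(c).] put $x^{(k+1)}=x^{(k,l)}$.
\end{itemize}}

For given $A$, $\alpha$ and $l$ define
\[
\Gamma_k=\sup\frac{\|x^{(k)}-x^*\|}{\|x^{(0)}-x^*\|},\qquad
\Gamma=\sup_{k\ge0}\Gamma_k,\qquad k_*=\inf\{k:\Gamma_k\le\tfrac12\}.
\]
The first supremum is over all $b$, all solutions $x^*$ of (\ref{ave}) and all $x^{(0)}\ne x^*$. Thus $\Gamma$ is the worst-case amplification of the error, and $k_*$ is the number of outer steps that guarantees halving it. Both may be infinite. Under the assumptions of \cite{MXW}, the proof given there shows $\Gamma=1$.

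As is usual for nonnormal matrices \cite{TE}, we detect the growth of powers through the resolvent. The following lemma is an application of the Phragm\'en--Lindel\"of argument in a strip.

\begin{lemma}\label{L1}
Let $a\ge1$ and $r_0=2a^2+1$, and let $d(z)$ be the distance from $z\in\mathbb{C}$ to $[0,\infty)$. Let $R$ be a matrix function holomorphic near
\[
\Omega=\{z:\ -r_0\le\operatorname{Re}z\le\Lambda,\ |\operatorname{Im}z|\le r_0\}.
\]
Suppose that $\|R(0)\|\ge1/a$, and that $\|R(z)\|\le a/(d(z)-1)$ for all $z\in\Omega$ with $d(z)>1$. There is a constant $C$, depending only on $a$, such that
\[
\ln\max_\Omega\|R\|\ge\Lambda^{-C}e^{\pi\Lambda/2}\qquad\mbox{if }\Lambda\ge C.
\]
\end{lemma}

\begin{proof}
Let $1<r\le r_0$, $0<p\le\Lambda$ and $0<\beta<\pi/(2r)$. Consider the rectangle $-r\le\operatorname{Re}z\le p$, $|\operatorname{Im}z|\le r$, and let $m$ be the maximum of $\|R\|$ on its right side. The subharmonic function $\ln((r-1)\|R\|/a)$ is nonpositive on the other three sides. The harmonic function $\operatorname{Re}(e^{\beta(z-p)})/\cos\beta r$ is positive on the rectangle and at least $1$ on its right side. By the maximum principle,
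\begin{equation}\label{pl}
\ln\frac{(r-1)\|R(z)\|}{a}\le\frac{e^{\beta(\operatorname{Re}z-p)}}{\cos\beta r}\Big(\ln\frac{(r-1)m}{a}\Big)_+
\end{equation}
on the rectangle.

First take $r=r_0$, $\beta=1/r_0$, $p=r_0\ln\Lambda$ and $z=0$. The left side of (\ref{pl}) is at least $\ln2$, so $\ln(2am)\ge\Lambda/3$. For large $\Lambda$ there is therefore a point $z_0\in\Omega$ with $\operatorname{Re}z_0=r_0\ln\Lambda$ and $\|R(z_0)\|\ge ea\Lambda$. The hypothesis forces $|\operatorname{Im}z_0|\le1+1/\Lambda$.

Now take $r=1+1/\Lambda$, $\beta=\frac\pi2(1-2/\Lambda)$, $p=\Lambda$ and $z=z_0$. The left side of (\ref{pl}) is at least $1$, and $\cos\beta r\ge\sin(\pi/(2\Lambda))\ge1/\Lambda$. Hence $\ln\max_\Omega\|R\|\ge\Lambda^{-1}e^{\beta(\Lambda-r_0\ln\Lambda)}$, which gives the claim. \qed
\end{proof}

We can now bound $\Gamma$ and $k_*$ from below for all matrices of the class at once.

\begin{theorem}\label{T1}
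For each $\lambda\in(0,1)$ there is a constant $C$ with the following property. If $L=(1-\lambda)/\sigma\ge C$, then for every $A\in\mathcal{A}(\lambda,\sigma)$, every $\alpha>0$ and every constant number $l\ge1$ of inner steps, the Picard-SHSS method satisfies
\[
\ln\Gamma\ge L^{-C}e^{\pi L/2}\qquad\mbox{and}\qquad k_*\ge L^{-C}e^{\pi L/2}.
\]
\end{theorem}

\begin{proof}
All constants, including those in $O(\cdot)$, depend only on $\lambda$, and $\sigma$ is assumed small in terms of $\lambda$.

\emph{Step 1: linearization.} Take $x^*=\mathbf{1}$ and $b=(A-I)\mathbf{1}$. As long as the outer iterates are positive, each outer step multiplies the error by
\[
J=T^l+\sum_{j=0}^{l-1}T^jM^{-1}.
\]
Taking $x^{(0)}$ close to $x^*$ gives $\Gamma_k\ge\|J^k\|$. Hence $\Gamma'=\sup_k\|J^k\|$ satisfies $\Gamma'\le\Gamma$, and $\Gamma'\le\max\{1,\|J\|\}^{k_*}$ if $k_*$ is finite. We shall see that $\|J\|=O(1)$. It therefore suffices to bound $\ln\Gamma'$ from below, and we may assume $\Gamma'<\infty$.

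\emph{Step 2: the scalar iteration.} For $\operatorname{Re}t>0$ put
\[
w_j(t)=\frac{\alpha^j}{(\alpha+t)^{j+1}},\qquad q_j(t)=\sum_{m=0}^{j-1}w_m(t),\qquad \xi_j(t)=1+(1-t)q_j(t).
\]
Then $\xi_0=1$ and $(\alpha+t)\xi_{j+1}=\alpha\xi_j+1$. Likewise $J=X_l$, where $X_0=I$ and $MX_{j+1}=(\alpha I-S)X_j+I$. Subtracting the recurrences gives
\begin{align}
\xi_j(\zeta)-\xi_j(t)&=(t-\zeta)\sum_{m=0}^{j-1}w_{j-1-m}(t)\,\xi_{m+1}(\zeta),\label{id1}\\
\xi_l(H)-J&=\sum_{j=0}^{l-1}T^{l-1-j}M^{-1}S\,\xi_j(H).\label{id2}
\end{align}
For real $t>0$ the function $q_j(t)$ is nonincreasing, while $tq_j(t)=1-(\alpha/(\alpha+t))^j\in[0,1]$ is nondecreasing. Hence $|q_j'(t)|\le q_j(t)/t$, and $\xi_j(t)$ lies between $1$ and $1/t$. Termwise, $|q_j'(\zeta)|\le|q_j'(\operatorname{Re}\zeta)|$. So for $\zeta=h+iy$ with $\lambda/2\le h\le1$ and $|y|\le1$,
\begin{equation}\label{rel}
\begin{gathered}
q_j(\zeta)=q_j(h)(1+O(|y|)),\qquad \xi_j(\zeta)=\xi_j(h)(1+O(|y|)),\\
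1\le\xi_j(h)\le\xi_{j+1}(h)\le2/\lambda .
\end{gathered}
\end{equation}
Put $q=q_l(\lambda)\le1/\lambda$. Then $q_l(t)\ge\lambda q/t$ for $t\ge\lambda$. Expanding the powers of $T=\alpha M^{-1}-M^{-1}S$, we get
\begin{equation}\label{pert}
\sum_{j=0}^{l-1}\|T^jM^{-1}-w_j(H)\|\le\sum_{j=0}^{l-1}\frac{(\alpha+\sigma)^j-\alpha^j}{(\alpha+\lambda)^{j+1}}\le\frac{\lambda q}{\lambda-\sigma}-q=O(\sigma q).
\end{equation}
In particular $\sum_{j<l}\|T^jM^{-1}\|=O(q)$. By (\ref{id2}),
\begin{equation}\label{near}
\|J-\xi_l(H)\|=O(\sigma q)\qquad\mbox{and}\qquad\|J\|=O(1).
\end{equation}

\emph{Step 3: the resolvent outside a strip of half-width about $\sigma$.} Let $\lambda/2\le\operatorname{Re}\zeta\le1$, and let $\delta$ be the distance from $\zeta$ to $[\lambda,\infty)$. Assume $\sigma\le\delta\le\delta_0$, where $\delta_0$ is a small constant. Put
\[
g(t)=\xi_l(\zeta)-\xi_l(t),\qquad\psi(t)=\sum_{j=0}^{l-1}w_{l-1-j}(t)\,\xi_j(\zeta).
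\]
For $t\ge\lambda$ the numbers $w_j(t)$ are positive, so (\ref{id1}) and (\ref{rel}) give
\begin{gather*}
|g(t)|\ge\frac{\lambda q|t-\zeta|}{2t},\qquad
|\psi(t)|\le(1+O(\delta))\frac{|g(t)|}{|t-\zeta|},\\
|\xi_j(t)-\xi_j(\zeta)|=O\Big(\frac{|t-\zeta|}{t}\Big)=O\Big(\frac{|g(t)|}{q}\Big).
\end{gather*}
The first inequality implies $\|g(H)^{-1}\|=O(1/(q\delta))$.

In (\ref{id2}) write $\xi_j(H)=\xi_j(\zeta)I+(\xi_j(H)-\xi_j(\zeta)I)$. By (\ref{pert}) the first summands contribute $\psi(H)S+O(\sigma^2q)$. The second summands contribute $F_1g(H)$ with $\|F_1\|=O(\sigma)$. Since $\|\psi(H)S\|=O(\sigma q)$, we obtain
\begin{align*}
\xi_l(\zeta)I-J&=(I+F_1)\big[g(H)+\psi(H)S+O(\sigma^2q)\big]\\
&=(I+F_1)\,g(H)\,(I+F_2),\qquad\|F_2\|\le\sigma/\delta+C_1\sigma,
\end{align*}
with a constant $C_1$. Put $\sigma'=\sigma/(1-C_1\sigma)$ and
\[
R(z)=\sigma q\,\big(\xi_l(\zeta)I-J\big)^{-1},\qquad\zeta=\lambda+\sigma'z .
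\]
Then $\delta=\sigma'd(z)$, and the factorization gives $\|R(z)\|\le a/(d(z)-1)$ for $\sigma'<\delta\le\delta_0$, with a constant $a\ge1$. Apply (\ref{near}) to an eigenvector of $H$ for $\lambda$. After increasing $a$, this gives $\|R(0)\|\ge1/a$, provided $R(0)$ exists.

\emph{Step 4: the resolvent inside the strip.} Take $\Omega$ as in Lemma~\ref{L1}, with $\Lambda=(1-\sigma-\lambda)/\sigma'=L-O(1)$. For $z\in\Omega$ the point $\zeta=h+iy$ has $\lambda/2\le h\le1-\sigma$, $y=O(\sigma)$ and $\delta\le\delta_0$. By (\ref{rel}),
\[
\operatorname{Re}\xi_l(\zeta)-1=q_l(h)\big[(1-h)(1+O(\sigma))+O(\sigma^2)\big]\ge\lambda q\sigma/2 .
\]
The Neumann series now shows that $R$ is holomorphic near $\Omega$, with $\|R\|\le2\Gamma'/\lambda$ on $\Omega$. Lemma~\ref{L1} gives $\ln(2\Gamma'/\lambda)\ge L^{-O(1)}e^{\pi L/2}$, and the theorem follows. \qed
\end{proof}

\section{A lower bound for the condition number}\label{S3}

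For a uniquely solvable AVE, the condition number of \cite{ZH} is
\[
c(A)=\max\{\|(A-D)^{-1}\|:\ D\mbox{ diagonal},\ |D|\le I\}.
\]
It gives the error bound $\|x-x^*\|\le c(A)\|Ax-|x|-b\|$, which justifies a stopping criterion based on the residual. No smaller constant works for all $x$ and $b$. Indeed, for any $z$ the vectors $x=(D|z|+z)/2$ and $x^*=(D|z|-z)/2$ satisfy $x-x^*=z$ and $|x|-|x^*|=Dz$.

A real matrix $B$ is a \emph{P-matrix} if all its principal minors are positive. We use two standard facts \cite[Sect.~3.3]{CPS}.
\begin{itemize}
\item[(P1)] $B$ is a P-matrix if and only if for every real $y\ne0$ there is an $i$ with $y_i(By)_i>0$.
\item[(P2)] If $B$ is a P-matrix, then for every $f$ there is a unique $u\ge0$ with $Bu\ge f$ and $u^T(Bu-f)=0$.
\end{itemize}
Let $\gamma(B)$ be the largest norm of the inverse of a principal submatrix of $B$. This is the Lipschitz constant of the map $f\mapsto u$ in (P2).

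The next lemma bounds the work done by a skew-symmetric matrix along a monotone path. The use of the sign matrix in its proof is familiar from the theory of triangular truncation \cite{Ma}. Here the length of the path replaces the dimension.

\begin{lemma}\label{L2}
Let $w(t)$ be a continuous piecewise linear path in $\mathbb{R}^n$ from $0$ to $v\ne0$, with $\dot w\ge0$ and Euclidean length $\ell$. If $K$ is real and skew-symmetric with $\|K\|\le1$, then
\[
\Big|\int w^TK\dot w\,dt\Big|\le\|v\|^2\Big(\frac2\pi\ln\frac{\ell}{\|v\|}+2\Big).
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\|v\|=1$. Then $\ell\ge1$ and $m=\lceil\ell^2\rceil\le2\ell^2$. Cut the path into $m$ pieces on each of which $v^Tw$ increases by $1/m$. Let $u_1,\dots,u_m\ge0$ be the increments of $w$ on the pieces, and let $U=(u_1,\dots,u_m)$. The symmetric matrix $U^TU$ has nonnegative entries and row sums $u_j^Tv=1/m$. Hence $\|U\|^2\le1/m$.

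On the $j$th piece $w$ stays within $\|u_j\|\le m^{-1/2}$ of its initial value. So the integral differs by at most $\ell m^{-1/2}\le1$ from
\[
\sum_{i<j}u_i^TKu_j=\tfrac12\operatorname{tr}(\Sigma^TU^TKU),\qquad\Sigma_{ij}=\operatorname{sgn}(j-i).
\]
The matrix $\Sigma$ is skew-circulant, with singular values $|\cot\frac{(2k-1)\pi}{2m}|$, $k=1,\dots,m$. Their sum is at most
\[
\frac{4m}\pi\sum_{k\le m/2}\frac1{2k-1}\le\frac{4m}\pi\Big(1+\frac12\ln m\Big).
\]
Since $\|U^TKU\|\le1/m$, the modulus of the integral is at most $1+\frac2\pi+\frac1\pi\ln(2\ell^2)\le\frac2\pi\ln\ell+2$. \qed
\end{proof}

The following theorem says that a nearly symmetric P-matrix which is far from positive definite has an almost singular principal submatrix.

\begin{theorem}\label{T2}
Let $B$ be a P-matrix of any order, with symmetric part $G$ and skew-symmetric part $K$. If $\|K\|\le\sigma$ and $\lambda_{\min}(G)=-L\sigma$, where $\sigma>0$ and $L\ge0$, then
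\[
\sigma\gamma(B)\ge e^{\pi L/2-19}.
\]
\end{theorem}

\begin{proof}
We may assume $\sigma=1$. Let $Gx=-Lx$ with $\|x\|=1$. After a similarity with a diagonal matrix of signs we may also assume $x\ge0$. If $L<8$, then $\gamma(B)\ge1/\|Bx\|\ge1/9$, which suffices. So let $L\ge8$.

For $v\ge0$ define $r(v)\ge0$ by $r(v)_i=((Bv)_i)_+$ if $v_i>0$, and $r(v)_i=0$ otherwise. We decrease $x$ to $0$ in two stages. Each stage supplies a factor $e^{\pi L/4}$.

\emph{Stage 1.} Put $\ell_0=e^{\pi(L-12)/4}$ and $\varepsilon=4/\ell_0$. We find $v_0\ge0$ with
\begin{equation}\label{v0}
\|r(v_0)\|<\varepsilon,\qquad\|v_0\|^2\ge\tfrac58,\qquad v_0^TGv_0\le-(L-5)\|v_0\|^2 .
\end{equation}
Start at $v=x$. While $\|r(v)\|\ge\varepsilon$, move along a segment in the direction $-r(v)$. Take the longest segment of length at most $\varepsilon/\|B\|$ that keeps $v\ge0$ and the total length at most $\ell_0$. A segment of length $h$ contributes at least $h\varepsilon-h^2\|B\|/2\ge h\varepsilon/2$ to $-\int(Bv)^T\dot v\,dt$.

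Let $\ell$ be the total length at the end of a segment, and let $w=x-v$. Then
\[
\frac{\varepsilon\ell}2\le-\int(Bv)^T\dot v\,dt=\frac12(-L-v^TGv)+(Kx)^Tw+\int w^TK\dot w\,dt .
\]
Since $v,w\ge0$, we have $\|w\|^2\le1-\|v\|^2$. In particular $(Kx)^Tw\le1$. As $\frac2\pi\ln\ell_0+2=L/2-4\ge0$, Lemma~\ref{L2} bounds the last integral by
\[
\|w\|^2\Big(\frac L2-4\Big)+\frac2\pi\|w\|^2\ln\frac1{\|w\|}\le(1-\|v\|^2)\Big(\frac L2-4\Big)+\frac12 .
\]
Altogether,
\begin{equation}\label{three}
\varepsilon\ell+\big(v^TGv+L\|v\|^2\big)+8\big(1-\|v\|^2\big)\le3 .
\end{equation}
All three terms are nonnegative. Since $\varepsilon\ell_0=4$, the length never reaches $\ell_0$. Every segment therefore has length $\varepsilon/\|B\|$ or annihilates a component of $v$. So the process stops after finitely many segments, at a point $v_0$ with $\|r(v_0)\|<\varepsilon$. The other two claims in (\ref{v0}) follow from (\ref{three}).

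\emph{Stage 2.} Put $f=r(v_0)$. We construct a nonincreasing path $v(t)\ge0$ from $v(0)=v_0$ to $0$ such that
\begin{equation}\label{inv}
(Bv(t))_i\le(1-t)f_i\qquad\mbox{whenever }v_i(t)>0 .
\end{equation}
This holds at $t=0$. At any time at which (\ref{inv}) holds and $v(t)\ne0$, property (P1) shows that $t<1$ and that $f$ does not vanish on the support $\mathcal{I}$ of $v(t)$.

Apply (P2) to the principal submatrix indexed by $\mathcal{I}$. This gives $u\ge0$, supported in $\mathcal{I}$, such that $(Bu)_i\ge f_i$ on $\mathcal{I}$, with equality on the support of $u$. Hence
\[
0<\|u\|\le\gamma(B)\|f\|.
\]
Move with velocity $\dot v=-u$ until a component of $v$ vanishes, and repeat with the new support. The motion preserves (\ref{inv}), and $0$ is reached after at most $n$ segments. Since $t<1$ at all earlier times, the path has length at most $\gamma(B)\varepsilon$.

Along the path $v^TBu\ge0$. Applying Lemma~\ref{L2} to the reversed path and using (\ref{v0}), we get
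\begin{align*}
0\le\int v^TBu\,dt&=\frac12v_0^TGv_0-\int v^TK\dot v\,dt\\
&\le\|v_0\|^2\Big(-\frac{L-5}2+\frac2\pi\ln\frac{\gamma(B)\varepsilon}{\|v_0\|}+2\Big).
\end{align*}
Therefore
\[
\gamma(B)\ge\frac{\|v_0\|}{\varepsilon}\,e^{\pi(L-9)/4}\ge\frac14\sqrt{\frac58}\;e^{\pi L/2-21\pi/4}\ge e^{\pi L/2-19}.
\]
This completes the proof. \qed
\end{proof}

The usual passage from the AVE to a linear complementarity problem now gives the bound for $c(A)$.

\begin{theorem}\label{T3}
Let $0<\lambda<1$, $\sigma>0$ and $L=(1-\lambda)/\sigma$. If $A\in\mathcal{A}(\lambda,\sigma)$ and the AVE (\ref{ave}) is uniquely solvable, then
\[
\sigma c(A)\ge e^{\pi(1+\lambda)L/4-22}.
\]
Consequently $\eta^{-2}\ge1-\frac{4\sigma}{\pi}\big(\ln(\sigma c(A))+22\big)$.
\end{theorem}

\begin{proof}
Let $Hx_0=\lambda x_0$ with $\|x_0\|=1$. Since $\|(A-\lambda I)x_0\|\le\sigma$, we have $\sigma c(A)\ge1$. We may therefore assume $(1+\lambda)L\ge1$. Then $\sigma\le1$ and $c(A)\ge1$. Put
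\[
a=1+\lambda,\qquad Q=(A+I)^{-1},\qquad B=\tfrac12I-Q=\tfrac12(A-I)Q .
\]
For $y\ne0$ and $x=Qy$ we have $2y_i(By)_i=(Ax)_i^2-x_i^2$. If all these numbers were nonpositive, then $(A-D)x=0$ for some diagonal $D$ with $|D|\le I$. So $B$ is a P-matrix by (P1).

The skew-symmetric part of $B$ is $Q^TSQ$. Its norm is at most $\sigma/a^2$, because $\|Q\|\le1/a$. For $y=(A+I)x_0$ we have
\[
\frac{y^TBy}{y^Ty}\le\frac12-\frac a{a^2+\sigma^2}\le\frac12-\frac1a+\frac\sigma{2a^2}=-\frac\sigma{a^2}\cdot\frac{(1+\lambda)L-1}2 .
\]
Theorem~\ref{T2} gives $\sigma\gamma(B)\ge e^{\pi(1+\lambda)L/4-20}$.

It remains to compare $\gamma(B)$ with $c(A)$. Let $y$ be supported in an index set $\mathcal{I}$, and let $f$ equal $By$ on $\mathcal{I}$ and $0$ elsewhere. Put $x=Qy$, and let $D$ be diagonal with entries $1$ on $\mathcal{I}$ and $-1$ elsewhere. Then $(A-D)x=2f$, and $y=2x+2f$ on $\mathcal{I}$. Hence $\|y\|\le(4c(A)+2)\|f\|$, so $\gamma(B)\le6c(A)$. This proves the first claim. The second follows from $(1+\lambda)L=(1-\lambda^2)/\sigma$ and $\eta\le1/\lambda$. \qed
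\end{proof}

\section{Examples}\label{S4}

In this section two explicit matrices are compared with the lower bounds. Given $L\ge0$ and $\sigma>0$, put $s=2\sigma/\pi$ and $n=\lceil e^{\pi L/2+3}\rceil$. Let $V$ be the strictly lower triangular matrix of order $n$ with $V_{ij}=1/(i-j)$ for $i>j$. This is the classical example for triangular truncation; cf.\ \cite{K73}. The Toeplitz matrix $V-V^T$ has a symbol of modulus $|\pi-\theta|$, $0<\theta<2\pi$, so $\|V-V^T\|\le\pi$. Also
\begin{equation}\label{harm}
\frac1n\mathbf{1}^TV\mathbf{1}=\sum_{k=1}^n\frac1k-1\ge\ln n-1 .
\end{equation}
Define
\[
B_1=s(\nu_1I-V),\qquad B_2=s\Big(\nu_2I-V+\frac1n\mathbf{1}\mathbf{1}^T\Big),
\]
where $\nu_1$ and $\nu_2$ are chosen so that both symmetric parts have smallest eigenvalue $-L\sigma$. By (\ref{harm}), $\nu_1,\nu_2\ge\ln n-2-\pi L/2\ge1$. Both skew-symmetric parts have norm at most $\sigma$. If $L=(1-\lambda)/\sigma$, then $A_1=I+B_1$ and $A_2=I+B_2$ belong to $\mathcal{A}(\lambda,\sigma)$.

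\begin{theorem}\label{T4}
\begin{itemize}
\item[(i)] For all $L\ge0$ and $\sigma>0$, the matrix $B_2$ is a P-matrix with $\sigma\gamma(B_2)\le e^{\pi L/2+6}$.
\item[(ii)] Let $0<\lambda<1$ and $L=(1-\lambda)/\sigma$. The AVE with matrix $A_2$ is uniquely solvable, and $\sigma c(A_2)\le e^{\pi L/2+6}$.
\item[(iii)] Let in addition $\alpha>\max\{0,(\sigma^2-\lambda^2)/(2\lambda)\}$. The AVE with matrix $A_1$ is uniquely solvable, and for all sufficiently large $l$ the Picard-SHSS method converges for every $b$ and $x^{(0)}$, with
\[
\Gamma_k\le2^{n-1}(1+s/4)^{-k}.
\]
For fixed $\lambda$ and $L\to\infty$ this gives $\ln\Gamma=O(e^{\pi L/2})$ and $k_*=O(Le^{\pi L/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i) and (ii) we show that
\[
Z=\operatorname{diag}(d_1,\dots,d_n)-V+\frac1n\mathbf{1}\mathbf{1}^T
\]
is nonsingular with $\|Z^{-1}\|\le5n$ whenever all $d_i\ge1$. Let $Zx=f$, $\phi=\|f\|_1$ and $\beta=\mathbf{1}^Tx/n$. The equations read
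\[
d_ix_i=Y_i+f_i,\qquad Y_i=\sum_{j<i}\frac{x_j}{i-j}-\beta .
\]
Replacing $(x,f)$ by $(-x,-f)$ if necessary, we assume $Y_n\ge0$. If $\beta>\phi$, induction on $i$ shows that all $x_i$ are negative, which contradicts $\beta>0$. So $\beta\le\phi$.

Define signed measures on $[0,1]$ by $\mu_1=-\beta\delta_1$ and $\mu_{i+1}=t\mu_i+x_i\,dt$, where $\delta_1$ is the unit mass at $t=1$. Let $P_i$ and $N_i$ be the masses of the positive and negative parts of $\mu_i$. Since $\int_0^1t^{i-j-1}dt=1/(i-j)$, we have $Y_i=P_i-N_i$. There are two cases.
\begin{itemize}
\item If $Y_i\ge0$, then $N_i\le P_i$ and $(x_i)_-\le|f_i|$, so $N_{i+1}\le N_i+|f_i|$.
\item If $Y_i<0$, then $P_i<N_i$ and $(x_i)_+\le|f_i|$, so $P_{i+1}\le P_i+|f_i|$.
\end{itemize}
As $\min\{P_1,N_1\}=0$, it follows that $\min\{P_i,N_i\}\le\phi$ for all $i$.

Let $j,\dots,k-1$ be a maximal run of indices $i$ with $Y_i<0$. Then $k\le n$, $P_j\le\phi$ and
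\[
0\le Y_k\le P_j+\sum_{i=j}^{k-1}\frac{x_i}{k-i}\le2\phi-\frac1{k-j}\sum_{i=j}^{k-1}(x_i)_- .
\]
Outside such runs $(x_i)_-\le\phi$. Hence $\sum_i(x_i)_-\le2n\phi$, and
\[
\|x\|_1=n\beta+2\sum_i(x_i)_-\le5n\phi .
\]
So $Z$ is nonsingular and $\|Z^{-1}\|_1\le5n$. Reversing the order of the indices turns $Z^T$ into a matrix of the same form. Hence also $\|Z^{-1}\|_\infty\le5n$, and therefore $\|Z^{-1}\|\le5n$.

Thus $\sigma\|(B_2+W)^{-1}\|\le5\pi n/2\le e^{\pi L/2+6}$ for every diagonal $W\ge0$. Taking $W=I-D$ proves (ii). By connectedness, $\det(B_2+W)>0$ for all such $W$. Let $W$ vanish on an index set and tend to infinity on its complement. In the limit, the corresponding principal submatrix of $B_2$ has nonnegative determinant and obeys the same lower bound on its smallest singular value. This proves (i).

For (iii), note that $A_1-D$ is triangular with positive diagonal, so the AVE is uniquely solvable. Use the norm $\|x\|_E=\|Ex\|$ with $E=\operatorname{diag}(2^{-1},\dots,2^{-n})$. Then $\|V\|_E\le\sum_{k\ge1}2^{-k}/k=\ln2$, so
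\[
\|A_1^{-1}\|_E\le(1+s-s\ln2)^{-1}<(1+s/4)^{-1}.
\]
We now repeat the argument of \cite{MXW} in this norm. The errors satisfy
\[
x^{(k+1)}-x^*=T^l(x^{(k)}-x^*)+(I-T^l)A_1^{-1}(|x^{(k)}|-|x^*|),
\]
and $\||x|-|y|\|_E\le\|x-y\|_E$. Moreover $T^l\to0$, because $\|T\|\le\sqrt{\alpha^2+\sigma^2}/(\alpha+\lambda)<1$. For large $l$ each outer step therefore contracts the $E$-norm of the error by the factor $(1+s/4)^{-1}$. Since $\|E\|\|E^{-1}\|=2^{n-1}$, the claim follows. \qed
\end{proof}

\begin{table}[ht]
\caption{Lower bounds and examples. The first two rows are for fixed $\lambda$ and large $L$.}\label{t1}
\begin{center}
\begin{tabular}{lll}
\hline\noalign{\smallskip}
Quantity & Every matrix: at least & Example: at most\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$\ln\Gamma$ & $L^{-C}e^{\pi L/2}$ & $O(e^{\pi L/2})$\\
$k_*$ & $L^{-C}e^{\pi L/2}$ & $O(Le^{\pi L/2})$\\
$\sigma\gamma(B)$ & $e^{\pi L/2-19}$ & $e^{\pi L/2+6}$\\
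$\sigma c(A)$ & $e^{\pi(1+\lambda)L/4-22}$ & $e^{\pi L/2+6}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{t1} collects the results. The constant $\pi/2$ is best possible in Theorems~\ref{T1} and~\ref{T2}. In the last row the leading terms of the exponents differ by $\pi(1-\lambda)^2/(4\sigma)$. So Theorem~\ref{T3} is sharp up to a constant factor when $(1-\lambda)^2\le\sigma$. For fixed $\lambda$ it determines the leading term of the exponent only up to the factor $(1+\lambda)/2$, and we have not closed this gap.

The matrix $A_2$ also shows that the behaviour of the method is not explained by the conditioning of the problem. Its condition number is singly exponential in $L$, whereas by Theorem~\ref{T1} the amplification $\Gamma$ is at least doubly exponential for all $\alpha$ and $l$. Theorem~\ref{T1} does not cover numbers of inner steps that vary with $k$.

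Finally, the restriction to real matrices is necessary, although \cite{MXW} allows complex ones. The Hermitian positive definite matrix $A$ given by
\[
A^{-1}=\begin{pmatrix}0.6&0.5i\\-0.5i&0.6\end{pmatrix}
\]
has smallest eigenvalue $10/11<1$ and no skew-Hermitian part. But $\|A^{-1}y\|^2=0.61\|y\|^2$ for real $y$, and $|x^{(k)}|-|x^*|$ is real. Hence for large $l$ the Picard-SHSS step is a contraction on $\mathbb{C}^2$.

\end{document}
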